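\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BL}{\mathbf{L}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
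\newcommand{\Bd}{\mathbf{d}}
\newcommand{\Bf}{\mathbf{f}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bw}{\mathbf{w}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bz}{\mathbf{z}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\codim}{codim}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skp}[1]{\langle #1\rangle}
\newcommand{\tnorm}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}

\begin{document}

\title{A short proof of the $\CH$-matrix approximability of inverse FEM matrices for the time-harmonic Maxwell equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the time-harmonic Maxwell equations with constant coefficients, a fixed nonzero wave number and perfectly conducting boundary conditions on a Lipschitz polyhedron, discretized by lowest order edge elements on a quasi-uniform mesh. We give a short proof of the theorem of Faustmann, Melenk and Parvizi that the inverse of the stiffness matrix can be approximated by $\CH$-matrices at a root exponential rate in the block rank $r$. The proof is a single energy estimate with an exponential weight. It does not need their technical assumption on the mesh, and it improves the rate from $\exp(-br^{1/4}/\ln r)$ to $\exp(-br^{1/3})$.
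\end{abstract}

\section{Introduction}

Edge element discretizations of the time-harmonic Maxwell equations lead to sparse matrices with dense inverses. The $\CH$-matrices of \cite{Hackbusch99,Hackbusch15} compress a dense matrix by replacing the blocks that couple well separated parts of the domain with matrices of low rank $r$. To justify their use as direct solvers or preconditioners, one has to show that the inverse can be compressed in this way, with an error that decays quickly in $r$.

For scalar elliptic problems, this was first done by Bebendorf and Hackbusch \cite{BH03}, who combined a Caccioppoli inequality with coarse grid approximation and iterated over nested regions. The curl-curl operator is considered in \cite{BO09}. Faustmann, Melenk and Praetorius \cite{FMP15} carried out the scalar argument in the finite element space itself, so that the accuracy is not limited by the discretization error. The corresponding theorem for the Maxwell equations, which is our subject, is due to Faustmann, Melenk and Parvizi \cite{FMP22}. The difficulty is that a Caccioppoli inequality controls only the curl, which gives no compactness. In \cite{FMP22} this is overcome by a local discrete Helmholtz decomposition on simply connected unions of elements, whose existence is an assumption on the mesh. The gradient part is approximated by the iteration of \cite{FMP15}, which runs inside a second iteration for the whole field.

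Better rates have since been found for related approximation problems in dimension $d$. Ma \cite{Ma23} obtained the decay $\exp(-cn^{1/d})$ of local approximation errors in an abstract framework, based on a Caccioppoli inequality and a weak approximation property, with Maxwell problems among the applications. Ma and Zhang \cite{MZ25} verified these two properties for edge elements in the positive definite case, with rough coefficients and subdomains of general topology. Their analysis involves superapproximation, Helmholtz decompositions and the harmonic forms of the subdomains. For $A$-harmonic functions, Hauck, Ma and Peterseim \cite{HMP26} recently gave a short proof of the sharper $n$-width decay $\exp(-cn^{1/(d-1)})$. The exponent $1/3$ below is thus known in neighboring settings, and we do not claim that it is optimal. Our contribution is a simple proof of the theorem of \cite{FMP22}.

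The argument is as follows. Let $\Bx$ be the coefficient vector of a discrete solution whose source is far from a cluster $\tau$. We multiply $\Bx$ entrywise by a weight $e^{\phi/\delta}-1$ that vanishes at the source and equals $e^k-1$ on $\tau$, and call the result $\By$. Since the matrices involved are sparse, they almost commute with the weight. Hence the curl \emph{and} the discrete divergence of the weighted field are bounded by $\delta^{-1}$ times the size of $\Bx+\By$. If $O(k^3)$ linear conditions hold, a Poincar\'e inequality turns this into
\[
\norm{\By}_2\le\tfrac12\norm{\Bx+\By}_2,\qquad\text{hence}\qquad \norm{\By}_2\le\norm{\Bx}_2 .
\]
So $\Bx$ is exponentially small on $\tau$ for all sources in a subspace of codimension $O(k^3)$, which is the desired low-rank property. There is no iteration, no separate approximation of the gradient part and no local topology. From the theory of $\BH(\curl)$, this estimate uses only the classical regular decomposition on $\Omega$, whose short proof we include.

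The tools have a long history. Exponential weights go back to Combes and Thomas \cite{CT73} and Agmon \cite{Agmon82}, and the identity \eqref{eq:ims} is a matrix form of the IMS localization formula, see \cite[Sec.~3.1]{CFKS87}. That coarse linear constraints force exponential decay is the principle behind the localized orthogonal decomposition \cite{MP14}, which was developed for $\BH(\curl)$-problems, by means of regular decompositions, in \cite{GHV18,Verfuerth17}.

Section~\ref{sec:main} fixes the setting and states the theorem. The Poincar\'e inequality is proved in Section~\ref{sec:poincare} and the weighted estimate in Section~\ref{sec:decay}. Section~\ref{sec:proof} passes to the matrix level.

\medskip
On notation: $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\Omega$, the coefficient $\kappa$ and the mesh constant $\gamma$ introduced below. We do not track the dependence on $\kappa$. All spaces are complex. We write $\skp{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$ or $\BL^2(\Omega)$, $\norm{\cdot}_\omega$ for the $L^2$-norm over a set $\omega$, and $\norm{\cdot}_2$ for the Euclidean and spectral norms. Functions in $H^1_0(\Omega)$ and $\BH_0(\curl,\Omega)$ are extended by zero to $\R^3$.

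\section{Main results}\label{sec:main}

\subsection{Model problem}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with boundary $\Gamma$, and let $\kappa\in\C\setminus\{0\}$. With the permeability normalized to one, as in \cite{FMP22}, the electric field solves
\[
\boldsymbol{\mathcal L}\BE:=\nabla\times\nabla\times\BE-\kappa\BE=\BF\quad\text{in }\Omega,\qquad \mathbf n\times\BE=0\quad\text{on }\Gamma .
\]
The associated form on $\BH_0(\curl,\Omega)$ is
\[
a(\Bu,\Bv):=\skp{\nabla\times\Bu,\nabla\times\Bv}-\kappa\skp{\Bu,\Bv},
\]
and the norm is given by $\norm{\Bv}^2_{\BH(\curl)}:=\norm{\Bv}^2+\norm{\nabla\times\Bv}^2$.

\subsection{Discretization by edge elements}

Let $\T_h$ be a tetrahedral mesh of $\Omega$ without hanging nodes and with maximal element diameter $h$. We assume quasi-uniformity: $h\le\gamma|T|^{1/3}$ for all $T\in\T_h$. Let $\lambda_V$ be the hat function of a vertex $V$, and let $\CV$ be the set of interior vertices. The functions $\lambda_V$, $V\in\CV$, span the space $S^{1,1}_0(\T_h)$ of piecewise affine functions in $H^1_0(\Omega)$.

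The lowest order N\'ed\'elec space $\BX_{h,0}$ consists of the fields in $\BH_0(\curl,\Omega)$ that have the form $\xi\mapsto\mathbf a+\mathbf b\times\xi$ on each element. Let $e_i$, $i\in\CI:=\{1,\dots,N\}$, be the edges that do not lie on $\Gamma$, and let $m_i$ be their midpoints. The standard basis function of the edge $e_i$ with endpoints $V$, $V'$ is $\Psi_i=\lambda_V\nabla\lambda_{V'}-\lambda_{V'}\nabla\lambda_V$. Its support is the union of the closed elements containing $e_i$. For $\Bx\in\C^N$ we set $\Phi\Bx:=\sum_i x_i\Psi_i$. The stiffness matrix, $\BA_{ij}=a(\Psi_j,\Psi_i)$, is
\[
\BA=\BK-\kappa\BM,\qquad \BK_{ij}:=\skp{\nabla\times\Psi_j,\nabla\times\Psi_i},\qquad \BM_{ij}:=\skp{\Psi_j,\Psi_i},
\]
where $\BK$ and $\BM$ are real and symmetric.

We use the following elementary facts, see, e.g., \cite[Chap.~5]{Monk03}. Each vertex belongs to $\lesssim1$ elements. Scaling gives
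\begin{gather}
|\BK_{ij}|\lesssim h^{-1},\qquad |\BM_{ij}|\lesssim h,\qquad |\skp{\Psi_j,\nabla\lambda_V}|\lesssim h,\label{eq:entries}\\
h^{1/2}\norm{\Bx}_2\lesssim\norm{\Phi\Bx}\lesssim h^{1/2}\norm{\Bx}_2 .\label{eq:normeq}
\end{gather}
Finally, since the hat functions sum to one,
\begin{equation}\label{eq:gradhat}
\nabla\lambda_V=\sum_{i\,:\,V\text{ is an endpoint of }e_i}\pm\Psi_i\qquad\text{for }V\in\CV .
\end{equation}

The mesh size threshold $h_0$ in the theorem of \cite{FMP22} is defined by the following standard stability result. We use it only to bound $\norm{\BA^{-1}}_2$.

\begin{lemma}[{\cite[Thm.~5.7]{Hiptmair02}}]\label{lem:stability}
Let $\Omega$ be simply connected, and let $\kappa$ not be an eigenvalue of $\nabla\times\nabla\times$ on $\BH_0(\curl,\Omega)$. There is $h_0>0$, depending only on $\Omega$, $\kappa$ and $\gamma$, such that for $h<h_0$ and $\BF\in\BL^2(\Omega)$ exactly one $\BE_h\in\BX_{h,0}$ satisfies $a(\BE_h,\Psi_i)=\skp{\BF,\Psi_i}$ for all $i\in\CI$. Moreover, $\norm{\BE_h}_{\BH(\curl)}\lesssim\norm{\BF}$.
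\end{lemma}

\subsection{Hierarchical matrices}

A \emph{cluster} is a nonempty set $\tau\subset\CI$. We put $S_\tau:=\bigcup_{i\in\tau}\supp\Psi_i$ and let $\C^\tau\subset\C^N$ be the space of vectors that vanish outside $\tau$. The restrictions $\Bx|_\tau$ and $\BG|_{\tau\times\sigma}$ of a vector and a matrix are obtained by setting all other entries to zero.

\begin{definition}[admissibility]
Let $\eta>0$. A pair of clusters $(\tau,\sigma)$ is \emph{$\eta$-admissible} if there are axis-parallel cubes $B_\tau\supset S_\tau$ and $B_\sigma\supset S_\sigma$ with
$\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\dist(B_\tau,B_\sigma)$.
\end{definition}

\begin{definition}[cluster tree, partition and sparsity constant]
A \emph{cluster tree} $\mathbb T_\CI$ is a binary tree of clusters with root $\CI$ in which every cluster that is not a leaf is the disjoint union of its sons. The root has level $0$, and $\depth(\mathbb T_\CI)$ is the largest level. The \emph{block cluster tree} has the root $(\CI,\CI)$. A pair $(\tau,\sigma)$ in it is a leaf if it is $\eta$-admissible or if $\tau$ or $\sigma$ is a leaf of $\mathbb T_\CI$. Otherwise, its sons are all pairs formed by a son of $\tau$ and a son of $\sigma$. The leaves define a partition $P$ of $\CI\times\CI$, and $P_{\rm far}$ is the set of admissible leaves. The \emph{sparsity constant} $C_{\rm sp}$ is the largest number of pairs in the block cluster tree that have the same first component or the same second component.
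\end{definition}

\begin{definition}[$\CH$-matrices]
A matrix $\BB_\CH\in\C^{N\times N}$ is an \emph{$\CH$-matrix with blockwise rank $r$} if $\BB_\CH|_{\tau\times\sigma}$ has rank at most $r$ for all $(\tau,\sigma)\in P_{\rm far}$.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded Lipschitz polyhedron, $\kappa\ne0$, and let $\T_h$ be a quasi-uniform mesh for which $\BA$ is invertible. Let $P$ be the partition given by a cluster tree $\mathbb T_\CI$ and a parameter $\eta>0$. For every $r\in\N$ there is an $\CH$-matrix $\BB_\CH$ with blockwise rank $r$ such that
\begin{equation}\label{eq:relative}
\norm{\BA^{-1}-\BB_\CH}_2\le 6\,C_{\rm sp}\depth(\mathbb T_\CI)\,e^{-br^{1/3}}\norm{\BA^{-1}}_2 .
\end{equation}
If the hypotheses of Lemma~\ref{lem:stability} hold and $h<h_0$, then $\BA$ is invertible and
\begin{equation}\label{eq:absolute}
\norm{\BA^{-1}-\BB_\CH}_2\le C_{\rm apx}C_{\rm sp}\depth(\mathbb T_\CI)\,h^{-1}e^{-br^{1/3}} .
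\end{equation}
The constants $b,C_{\rm apx}>0$ depend only on $\Omega$, $\kappa$, $\gamma$ and $\eta$.
\end{theorem}

\begin{remark}
The main theorem of \cite{FMP22} is \eqref{eq:absolute} with $r^{1/4}/\ln r$ in place of $r^{1/3}$, under an additional assumption on the mesh. It follows from Theorem~\ref{thm:main}, with $b\ln2$ in place of $b$, because $r^{1/3}\ge(\ln2)\,r^{1/4}/\ln r$ for $r\ge2$.
\end{remark}

\section{Regular decompositions and a discrete Poincar\'e inequality}\label{sec:poincare}

The first lemma is classical, see \cite{BS87} and \cite[Lem.~2.4]{Hiptmair02}. Its proof is recalled in Appendix~\ref{sec:appendix}.

\begin{lemma}[regular decomposition]\label{lem:regular}
There is a linear map $\Bv\mapsto(\Bz,p)$ from $\BH_0(\curl,\Omega)$ to $\BH^1_0(\Omega)\times H^1_0(\Omega)$ with $\Bv=\Bz+\nabla p$ and $\norm{\nabla\Bz}\lesssim\norm{\Bv}_{\BH(\curl)}$.
\end{lemma}

If $\Bv$ is discrete, $p$ can be replaced with its nodal interpolant. This is a variant of the discrete regular decomposition of Hiptmair and Xu \cite[Lem.~5.1]{HX07}.

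\begin{lemma}\label{lem:discrete}
For $\Bv\in\BX_{h,0}$ let $\Bz$ be as in Lemma~\ref{lem:regular}. There is $p_h\in S^{1,1}_0(\T_h)$, depending linearly on $\Bv$, with $\norm{\Bv-\Bz-\nabla p_h}\lesssim h\norm{\nabla\Bz}$.
\end{lemma}

\begin{proof}
On an element $T$ we have $\nabla p=\Bv-\Bz\in\BH^1(T)$, so that $p|_T\in H^2(T)\subset C(\overline T)$. The Jacobian of $\Bv|_T$ is skew-symmetric. Therefore the Hessian of $p|_T$ is the symmetric part of $-\nabla\Bz$, and $|p|_{H^2(T)}\le\norm{\nabla\Bz}_T$. Let $p_h|_T$ be the affine nodal interpolant of $p|_T$. The traces of $p$ agree on interior faces and vanish on boundary faces, so the same is true for $p_h$. Thus $p_h\in S^{1,1}_0(\T_h)$. The standard interpolation estimate gives
\[
\norm{\Bv-\Bz-\nabla p_h}_T=\norm{\nabla(p-p_h)}_T\lesssim h|p|_{H^2(T)}\le h\norm{\nabla\Bz}_T ,
\]
and it remains to sum the squares over all $T$.
\end{proof}

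For $\Bv\in\BX_{h,0}$ we define a scaled discrete divergence, and a norm that controls both curl and divergence, by
\[
\Bd(\Bv):=\bigl(h^{-3/2}\skp{\Bv,\nabla\lambda_V}\bigr)_{V\in\CV},\qquad
\tnorm{\Bv}:=\norm{\Bv}_{\BH(\curl)}+\norm{\Bd(\Bv)}_2 .
\]

\begin{lemma}[discrete Poincar\'e inequality]\label{lem:poincare}
Let $H\ge h$ and $n\in\N$, and let $B\subset\R^3$ be a closed cube of side length $nH$. There is a subspace $\BW\subset\BX_{h,0}$ of codimension at most $4n^3$ such that
\[
\norm{\Bv}\lesssim H\,\tnorm{\Bv}\qquad\text{for all }\Bv\in\BW\text{ with }\supp\Bv\subset B .
\]
\end{lemma}

\begin{proof}
Divide $B$ into $n^3$ cubes of side length $H$. Let $\BW$ consist of those $\Bv$ for which the functions $\Bz$ and $p_h$ of Lemma~\ref{lem:discrete}, extended by zero, have mean value zero on each of these cubes. These are $4n^3$ linear conditions.

Let $\Bv\in\BW$ be supported in $B$, and put $t:=H\tnorm{\Bv}$. The Poincar\'e inequality on the small cubes gives $\norm{\Bz}_B\le H\norm{\nabla\Bz}_B$ and $\norm{p_h}_B\le H\norm{\nabla p_h}_B$. With Lemmas~\ref{lem:regular} and~\ref{lem:discrete} we obtain
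\begin{equation}\label{eq:twobounds}
\norm{\Bv-\nabla p_h}_B\lesssim(H+h)\norm{\nabla\Bz}\lesssim t,\qquad\text{hence}\qquad \norm{p_h}_B\lesssim H(\norm{\Bv}+t).
\end{equation}
If $\skp{\Bv,\nabla\lambda_V}\ne0$, then $V$ is a vertex of an element $T$ on which $\Bv$ is not identically zero. Such an element lies in $B$, and $h^3|p_h(V)|^2\lesssim\norm{p_h}_T^2$ by scaling. Thus the Cauchy--Schwarz inequality and \eqref{eq:twobounds} give
\[
|\skp{\Bv,\nabla p_h}|\le\sum_{V\in\CV}|p_h(V)|\,|\skp{\Bv,\nabla\lambda_V}|\lesssim\norm{p_h}_B\norm{\Bd(\Bv)}_2\lesssim t(\norm{\Bv}+t).
\]
Consequently,
\[
\norm{\Bv}^2=\skp{\Bv,\Bv-\nabla p_h}+\skp{\Bv,\nabla p_h}\lesssim t\norm{\Bv}+t^2 ,
\]
which implies $\norm{\Bv}\lesssim t$.
\end{proof}

\section{Decay of discrete $\boldsymbol{\mathcal L}$-harmonic functions}\label{sec:decay}

In this section we consider vectors $\Bx\in\C^N$ with $\BA\Bx\in\C^\sigma$ for a cluster $\sigma$. This means that $a(\Phi\Bx,\Psi_i)=0$ for $i\notin\sigma$, that is, $\Phi\Bx$ is discrete $\boldsymbol{\mathcal L}$-harmonic away from $S_\sigma$.

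\subsection{A weighted Caccioppoli-type inequality}

\begin{lemma}\label{lem:caccioppoli}
Let $h\le\delta\le\diam\Omega$, and let $\phi\colon\R^3\to[0,\infty)$ be $1$-Lipschitz with $\phi=0$ on $S_\sigma$. Set
\[
\chi:=e^{\phi/\delta}-1,\qquad \chi_i:=\chi(m_i),\qquad \BD:=\operatorname{diag}(\chi_1,\dots,\chi_N).
\]
If $\BA\Bx\in\C^\sigma$, then
\[
\tnorm{\Phi(\BD\Bx)}\lesssim\delta^{-1}h^{1/2}\norm{\Bx+\BD\Bx}_2 .
\]
\end{lemma}

\begin{proof}
Put $\Bv:=\Phi(\BD\Bx)$ and $\Bw:=\Bx+\BD\Bx$, so that $w_i=(1+\chi_i)x_i$. Since $|e^s-1|\le2|s|$ for $|s|\le1$, any two points $\xi$, $\xi'$ of one closed element satisfy
\begin{equation}\label{eq:weight}
|\chi(\xi)-\chi(\xi')|\le\frac{2h}{\delta}\,(1+\chi(\xi)).
\end{equation}
We write $i\sim j$ if $e_i$ and $e_j$ belong to a common element, and $j\sim V$ if $e_j$ and $V$ do. Each edge or vertex has $\lesssim1$ such neighbors, and the quantities in \eqref{eq:entries} vanish for all other pairs.

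\textbf{Step 1:} (the curl) As $\BK$ is real and symmetric and $\chi_i\chi_j=\frac12(\chi_i^2+\chi_j^2)-\frac12(\chi_i-\chi_j)^2$,
\begin{equation}\label{eq:ims}
\norm{\nabla\times\Bv}^2=\Bx^H\BD\BK\BD\Bx=\operatorname{Re}\bigl(\Bx^H\BD^2\BK\Bx\bigr)-\frac12\sum_{i\sim j}\BK_{ij}(\chi_i-\chi_j)^2\,\overline{x_i}\,x_j .
\end{equation}
We have $\chi_i=0$ for $i\in\sigma$ and $(\BA\Bx)_i=0$ for $i\notin\sigma$. Hence $\BD\BA\Bx=0$, and so $\BD^2\BK\Bx=\kappa\BD^2\BM\Bx$. For $i\sim j$, \eqref{eq:weight} and $h\le\delta$ give
\[
\chi_i^2\le3(1+\chi_i)(1+\chi_j),\qquad (\chi_i-\chi_j)^2\le4h^2\delta^{-2}(1+\chi_i)(1+\chi_j).
\]
Inserting this and \eqref{eq:entries} into \eqref{eq:ims} yields
\[
\norm{\nabla\times\Bv}^2\lesssim\bigl(|\kappa|h+h\delta^{-2}\bigr)\sum_{i\sim j}|w_i||w_j|\lesssim\bigl(|\kappa|+\delta^{-2}\bigr)h\norm{\Bw}_2^2 .
\]
Also, $\norm{\Bv}^2\lesssim h\norm{\BD\Bx}_2^2\le h\norm{\Bw}_2^2$ by \eqref{eq:normeq}. Since $\delta\le\diam\Omega$, we have $1+|\kappa|\lesssim\delta^{-2}$, and therefore $\norm{\Bv}^2_{\BH(\curl)}\lesssim\delta^{-2}h\norm{\Bw}_2^2$.

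\textbf{Step 2:} (the divergence) We claim that $\chi(V)\skp{\Phi\Bx,\nabla\lambda_V}=0$ for every $V\in\CV$. If $V\in S_\sigma$, then $\chi(V)=0$. Otherwise no index $i$ in \eqref{eq:gradhat} belongs to $\sigma$, so that $0=a(\Phi\Bx,\nabla\lambda_V)=-\kappa\skp{\Phi\Bx,\nabla\lambda_V}$, and the claim follows from $\kappa\ne0$. Subtracting this zero term and using \eqref{eq:entries} and \eqref{eq:weight}, we get
\[
|\skp{\Bv,\nabla\lambda_V}|=\Bigl|\sum_{j\sim V}\bigl(\chi_j-\chi(V)\bigr)x_j\skp{\Psi_j,\nabla\lambda_V}\Bigr|\lesssim\frac{h^2}{\delta}\sum_{j\sim V}|w_j| .
\]
Squaring, multiplying by $h^{-3}$ and summing over $V$ gives $\norm{\Bd(\Bv)}_2^2\lesssim\delta^{-2}h\norm{\Bw}_2^2$.
\end{proof}

\subsection{Decay on a subspace of low codimension}

\begin{theorem}\label{thm:decay}
There is $C_{\dim}>0$, depending only on $\Omega$, $\kappa$ and $\gamma$, with the following property. Let $\tau$, $\sigma$ be clusters with $\diam S_\tau\le\eta\dist(S_\tau,S_\sigma)$, and let $k\in\N_0$. Then there is a subspace $Z\subset\C^N$ with $\codim Z\le C_{\dim}(1+\eta)^3k^3$ such that
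\[
\norm{\Bx|_\tau}_2\le2e^{-k}\norm{\Bx}_2\qquad\text{for all }\Bx\in Z\text{ with }\BA\Bx\in\C^\sigma .
\]
\end{theorem}

\begin{proof}
For $k=0$ take $Z=\C^N$. Let $k\ge1$, and let $C_*\ge1$ be an upper bound for the product of the implied constants in the first inequality of \eqref{eq:normeq}, in Lemma~\ref{lem:poincare} and in Lemma~\ref{lem:caccioppoli}. Set
\[
\rho:=\dist(S_\tau,S_\sigma)>0,\qquad \delta:=\frac{\rho}{k},\qquad H:=\frac{\delta}{2C_*},\qquad n:=\lceil4C_*(\eta+2)k\rceil\lesssim(1+\eta)k .
\]
Let $B$ be a closed cube of side length $nH$ centered at a point of $S_\tau$. Since $nH\ge2(\eta+2)\rho$, it contains all points within distance $2\rho$ of $S_\tau$.

\textbf{Case 1:} $H<h$. The cube $B$ contains $\lesssim(nH/h)^3\le n^3$ elements, so $\tau$ has $\lesssim n^3$ members. We take $Z:=\{\Bx:\Bx|_\tau=0\}$.

\textbf{Case 2:} $H\ge h$. Then $h\le\delta\le\rho\le\diam\Omega$. We define $\BD$ as in Lemma~\ref{lem:caccioppoli} with
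\[
\phi(\xi):=\max\{0,\ \rho-\dist(\xi,S_\tau)\},
\]
which is $1$-Lipschitz, vanishes on $S_\sigma$ and equals $\rho$ on $S_\tau$. If $\chi_i\ne0$, then $\supp\Psi_i$ lies within distance $\rho+h\le2\rho$ of $S_\tau$. Thus $\Phi(\BD\Bx)$ is supported in $B$ for every $\Bx$. With the space $\BW$ of Lemma~\ref{lem:poincare}, let
\[
Z:=\{\Bx\in\C^N:\Phi(\BD\Bx)\in\BW\},
\]
so that $\codim Z\le4n^3$. For $\Bx\in Z$ with $\BA\Bx\in\C^\sigma$, we apply \eqref{eq:normeq}, Lemma~\ref{lem:poincare} and Lemma~\ref{lem:caccioppoli}, in this order, and obtain
\[
\norm{\BD\Bx}_2\le C_*\frac{H}{\delta}\norm{\Bx+\BD\Bx}_2\le\frac12\norm{\Bx}_2+\frac12\norm{\BD\Bx}_2 .
\]
Hence $\norm{\BD\Bx}_2\le\norm{\Bx}_2$. The assertion follows because $\chi_i=e^k-1\ge e^k/2$ for $i\in\tau$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{lemma}\label{lem:block}
Let $\BA$ be invertible, let $(\tau,\sigma)$ be $\eta$-admissible, and let $k\in\N_0$. There is a matrix $\BB_{\tau\sigma}$, vanishing outside $\tau\times\sigma$ and of rank at most $C_{\dim}(1+\eta)^3k^3$, with
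\[
\norm{\BA^{-1}|_{\tau\times\sigma}-\BB_{\tau\sigma}}_2\le2e^{-k}\norm{\BA^{-1}}_2 .
\]
\end{lemma}

\begin{proof}
Since $\BA^T=\BA$, transposition exchanges the roles of $\tau$ and $\sigma$. So we may assume $\diam B_\tau\le\eta\dist(B_\tau,B_\sigma)$, which implies $\diam S_\tau\le\eta\dist(S_\tau,S_\sigma)$. With $Z$ from Theorem~\ref{thm:decay}, let $Z':=\{\Bf\in\C^\sigma:\BA^{-1}\Bf\in Z\}$. Let the columns of $\BY$ form an orthonormal basis of the orthogonal complement of $Z'$ in $\C^\sigma$. There are at most $\codim Z$ of them. Put $\BG:=\BA^{-1}|_{\tau\times\sigma}$ and $\BB_{\tau\sigma}:=\BG\BY\BY^H$. For $\Bf\in\C^N$, the vector $\Bf':=\Bf|_\sigma-\BY\BY^H\Bf$ is the orthogonal projection of $\Bf$ onto $Z'$. Theorem~\ref{thm:decay}, applied to $\Bx=\BA^{-1}\Bf'$, gives
\[
\norm{(\BG-\BB_{\tau\sigma})\Bf}_2=\norm{(\BA^{-1}\Bf')|_\tau}_2\le2e^{-k}\norm{\BA^{-1}}_2\norm{\Bf}_2 .\qedhere
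\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $b:=C_{\dim}^{-1/3}(1+\eta)^{-1}$ and $k:=\lfloor br^{1/3}\rfloor$. Let $\BB_\CH$ be equal to $\BB_{\tau\sigma}$ on the blocks of $P_{\rm far}$ and to $\BA^{-1}$ on the other blocks. By Lemma~\ref{lem:block}, $\BB_\CH$ has blockwise rank $r$, and the error on each block is at most $\varepsilon:=6e^{-br^{1/3}}\norm{\BA^{-1}}_2$.

We sum the errors level by level in the usual way, cf.\ \cite{Hackbusch15}. The two clusters of a block have the same level $\ell$. Let $P_\ell$ be the set of blocks in $P_{\rm far}$ of level $\ell$, and note that $P_0$ is empty because $(\CI,\CI)$ is not admissible. The clusters of one level are disjoint, and each of them occurs at most $C_{\rm sp}$ times as a first and at most $C_{\rm sp}$ times as a second component. For $\Bf,\Bg\in\C^N$, the Cauchy--Schwarz inequality therefore gives
\[
|\Bg^H(\BA^{-1}-\BB_\CH)\Bf|\le\varepsilon\sum_{\ell=1}^{\depth(\mathbb T_\CI)}\sum_{(\tau,\sigma)\in P_\ell}\norm{\Bg|_\tau}_2\norm{\Bf|_\sigma}_2\le\varepsilon\,C_{\rm sp}\depth(\mathbb T_\CI)\norm{\Bg}_2\norm{\Bf}_2 .
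\]
This proves \eqref{eq:relative}.

Now let Lemma~\ref{lem:stability} apply, so that $\BA$ is invertible. For $\Bf\in\C^N$, the field $\BF:=\Phi(\BM^{-1}\Bf)$ satisfies $\skp{\BF,\Psi_i}=f_i$, and the corresponding Galerkin solution is $\BE_h=\Phi(\BA^{-1}\Bf)$. By \eqref{eq:normeq} we have $\norm{\BM^{-1}}_2\lesssim h^{-1}$ and
\[
h^{1/2}\norm{\BA^{-1}\Bf}_2\lesssim\norm{\BE_h}\lesssim\norm{\BF}\lesssim h^{-1/2}\norm{\Bf}_2 .
\]
Thus $\norm{\BA^{-1}}_2\lesssim h^{-1}$, and \eqref{eq:absolute} follows from \eqref{eq:relative}.
\end{proof}

\appendix
\section{The regular decomposition}\label{sec:appendix}

We recall the classical argument, cf.\ \cite{BS87,Hiptmair02}. It uses Stein's theorem \cite[Chap.~VI, Sec.~3]{Stein70} that a bounded open set $O\subset\R^3$ with Lipschitz boundary admits a bounded linear extension operator $H^2(O)\to H^2(\R^3)$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
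The zero extension of $\Bv$ belongs to $\BH(\curl,\R^3)$. Define $\Bu$ through its Fourier transform by $\widehat\Bu(\zeta):=\widehat\Bv(\zeta)-|\zeta|^{-2}(\zeta\cdot\widehat\Bv(\zeta))\,\zeta$. Then $\nabla\times\Bu=\nabla\times\Bv$. From $|\widehat\Bu|\le|\widehat\Bv|$ and $|\zeta||\widehat\Bu|=|\zeta\times\widehat\Bv|$ we get $\norm{\Bu}_{\BH^1(\R^3)}\le\norm{\Bv}_{\BH(\curl)}$.

Fix an open ball $U\supset\overline\Omega$. The curl-free field $\Bv-\Bu$ equals $\nabla\psi$ on $U$ for a unique $\psi\in H^1(U)$ with mean value zero, and $\norm{\psi}_{H^1(U)}\lesssim\norm{\Bv}$. On $O:=U\setminus\overline\Omega$ we have $\nabla\psi=-\Bu$, so that $\norm{\psi}_{H^2(O)}\lesssim\norm{\Bv}_{\BH(\curl)}$. Let $\widetilde\psi\in H^2(\R^3)$ be the Stein extension of $\psi|_O$, and put
\[
\Bz:=\Bu+\nabla\widetilde\psi,\qquad p:=\psi-\widetilde\psi\qquad\text{on }U .
\]
Then $\Bv=\Bz+\nabla p$ and $\norm{\Bz}_{\BH^1(U)}\lesssim\norm{\Bv}_{\BH(\curl)}$. Both $\Bz$ and $p$ are $H^1$-functions on $U$ that vanish on $O$, so their traces on $\Gamma$ are zero. Every step of the construction is linear in $\Bv$.
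\end{proof}

\end{document}
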